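# A Short Proof of Learnability over a Touchstone Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the theorem of Shawe-Taylor and Dolia that a density fitted to a small random sample of tasks performs well over the whole class of tasks. One four-line inequality replaces both symmetrisation and contraction, and no concentration inequality is needed. A brief addition recovers the logarithmic dependence on the confidence, with fewer data points than the original analysis.

## 1 Introduction

A density estimate is often wanted only for the expectations it assigns to certain functions. Shawe-Taylor and Dolia [11] model this by drawing the functions at random from a *touchstone class*. Their main result, Theorem 11 of [11], says that fitting polynomially many such functions on polynomially many data points is enough to learn, provided that a Rademacher complexity decays polynomially.

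Their proof is brief because it quotes the Rademacher generalisation bound. Written out, it needs McDiarmid's inequality, symmetrisation with a ghost sample, the contraction inequality, and Hoeffding's inequality with a union bound.

The observation of this paper is that the induction which usually proves contraction can prove the theorem by itself. Splitting one supremum into two halves lets that induction run directly on the generalisation gap. The ghost sample, the exchange of the two samples and the Rademacher complexity of the loss class all disappear. The complete proof is Lemma 4 and Theorem 5. Sections 4 and 5 add refinements on which it does not depend.

It remains to say what is borrowed. The Rademacher bound is due to Koltchinskii and Panchenko [4] and Bartlett and Mendelson [2], and recent accounts still prove it by concentration and symmetrisation [1, Theorem 9.5]. Contraction is due to Ledoux and Talagrand [5]. Its short proof, by a supremum over pairs and induction on coordinates, is that of Meir and Zhang [7]; see also Maurer [6]. The last two steps of Lemma 4 are their argument.

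The shortest earlier route that I know of is to adapt the treatment of Shalev-Shwartz and Ben-David [10, Chapter 26]: symmetrise, contract, and apply Markov's inequality to the expected error. I use Markov's inequality in the same way. The saving over that route is the whole symmetrisation argument.

Suprema that mix past losses with future random signs, and their use as potentials, appear in the online learning work of Rakhlin, Shamir and Sridharan [8]. That work builds on sequential symmetrisation [9], which also treats one coordinate at a time but uses an independent copy of it. I have not seen the shortcut of Lemma 4 in print, although so elementary a step may have been noticed before.

Finally, Song et al. [12] tailor density estimates to a function class by a different method, moment matching in a reproducing kernel Hilbert space.

## 2 Learning model

The model is that of [11]. Let $\mathcal P$ be a class of probability densities on $\mathcal X$, let $p$ be the unknown density, and write $q(f)=\mathbb E_q[f]$.

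**Definition 1** *A* touchstone class *is a class $\mathcal F$ of measurable real functions on $\mathcal X$ together with a distribution $P_{\mathcal F}$ on it. For a loss $\ell$ and a density $q$, put*

$$\ell_q(f)=\ell(p(f),q(f)),\qquad \mathrm{err}(q)=\mathbb E_{f\sim P_{\mathcal F}}[\ell_q(f)].$$

**Definition 2** *Draw $f_1,\dots,f_m\sim P_{\mathcal F}$ and $x_1,\dots,x_n\sim p$, all independently, and let $\hat{\mathbb E}_x[f]=\frac1n\sum_j f(x_j)$. An* empirical minimiser *is any $\hat p\in\mathcal P$ that minimises*

$$\widehat{\mathrm{err}}(q)=\frac1m\sum_{i=1}^m\ell\big(\hat{\mathbb E}_x[f_i],q(f_i)\big).$$

*An algorithm* learns *$\mathcal P$ with respect to $\mathcal F$ if, for all $p\in\mathcal P$ and $\epsilon,\delta>0$, it returns a member of $\mathcal P$ with error at most $\epsilon$, with probability at least $1-\delta$, from samples of size polynomial in $1/\epsilon$ and $1/\delta$.*

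Throughout, touchstone functions take values in $[0,1]$, and $\ell(a,a)=0$. Both conventions are used tacitly in [11], the first in applying Hoeffding's inequality and the second in its equation (7). Example 6 shows that the theorem fails if either is dropped. Any other bounded range reduces to $[0,1]$ by rescaling. As usual, the evaluations, suprema and minimisers that occur are assumed measurable.

## 3 Analysis Framework

Each of the two samples contributes an error. These are measured by

$$Z=\sup_{q}\Big[\mathrm{err}(q)-\frac1m\sum_{i=1}^m\ell_q(f_i)\Big],\qquad W=\frac1m\sum_{i=1}^m\big|\hat{\mathbb E}_x[f_i]-p(f_i)\big|.$$

All suprema range over $\mathcal P$, and $\sigma,\sigma_1,\dots,\sigma_m$ are uniform signs, independent of each other and of the samples.

**Definition 3** *The empirical and expected Rademacher complexities of the derived class $\mathcal P_{\mathcal F}=\{f\mapsto q(f):q\in\mathcal P\}$ are*

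$$\hat R_m=\mathbb E_\sigma\sup_q\frac2m\sum_{i=1}^m\sigma_iq(f_i),\qquad R_m=\mathbb E\hat R_m .$$

The following lemma trades one term of $Z$ for one term of $R_m$.

**Lemma 4** *Let $\ell$ be $L$-Lipschitz in its second argument and let $f\sim P_{\mathcal F}$. For every bounded $A:\mathcal P\to\mathbb R$,*

$$\mathbb E_f\sup_q\big[A(q)+\mathrm{err}(q)-\ell_q(f)\big]\le\mathbb E_{f,\sigma}\sup_q\big[A(q)+2L\sigma q(f)\big].$$

**Proof:** Give half of $A$ to each of the other two terms and maximise the halves separately. The left side is then at most

$$
\begin{aligned}
&\sup_r\big[\tfrac12A(r)+\mathbb E_f\ell_r(f)\big]+\mathbb E_f\sup_q\big[\tfrac12A(q)-\ell_q(f)\big]\\
&\quad\le\mathbb E_f\sup_{r,q}\big[\tfrac12A(r)+\tfrac12A(q)+\ell_r(f)-\ell_q(f)\big]\\
&\quad\le\mathbb E_f\sup_{r,q}\big[\tfrac12A(r)+\tfrac12A(q)+L\,r(f)-L\,q(f)\big]\\
&\quad=\mathbb E_{f,\sigma}\sup_q\big[A(q)+2L\sigma q(f)\big].
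\end{aligned}
$$

The second line uses $\sup\mathbb E\le\mathbb E\sup$. The third uses $\ell_r(f)-\ell_q(f)\le L|r(f)-q(f)|$; the absolute value can be dropped because the other terms are symmetric in $r$ and $q$. In the last line, the suprema over $r$ and $q$ are the cases $\sigma=1$ and $\sigma=-1$. □

The next statement contains Theorem 11 of [11], which also assumes that $\ell$ is symmetric and satisfies the triangle inequality.

**Theorem 5** *Let $\ell$ take values in $[0,1]$ and be $L$-Lipschitz in each argument. For every $p\in\mathcal P$, any empirical minimiser satisfies*

$$\mathbb E[\mathrm{err}(\hat p)]\le L\big(R_m+1/\sqrt n\big).\tag{1}$$

*Consequently, if there is a polynomial $Q$ such that $R_m\le\epsilon$ whenever $m\ge Q(1/\epsilon)$, then any algorithm returning an empirical minimiser learns $\mathcal P$ with respect to $\mathcal F$.*

**Proof:** By the Lipschitz property, $\widehat{\mathrm{err}}(q)$ is within $LW$ of $\frac1m\sum_i\ell_q(f_i)$. Hence

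$$\mathrm{err}(q)\le\widehat{\mathrm{err}}(q)+Z+LW\quad\text{for all }q\in\mathcal P.\tag{2}$$

Since $\ell_p=0$, we also have $\widehat{\mathrm{err}}(\hat p)\le\widehat{\mathrm{err}}(p)\le LW$, so

$$\mathrm{err}(\hat p)\le Z+2LW.\tag{3}$$

For fixed $f$, the average $\hat{\mathbb E}_x[f]$ has mean $p(f)$ and variance at most $1/(4n)$. Thus $\mathbb EW\le1/(2\sqrt n)$.

To bound $\mathbb EZ$, put, for $0\le k\le m$,

$$S_k=\sup_q\Big[\sum_{i\le k}\big(\mathrm{err}(q)-\ell_q(f_i)\big)+2L\sum_{i>k}\sigma_iq(f_i)\Big].$$

For $k\ge1$, fix all variables except $f_k$ and $\sigma_k$, and let $A(q)$ be the sum of the terms with $i\ne k$. Lemma 4 says exactly that

$$\mathbb E_{f_k}S_k\le\mathbb E_{f_k,\sigma_k}S_{k-1}.\tag{4}$$

Therefore $m\,\mathbb EZ=\mathbb ES_m\le\mathbb ES_0=mLR_m$, and (3) gives (1).

Finally, take $t=2L/(\epsilon\delta)$, $m\ge Q(t)$ and $n\ge t^2$. The right side of (1) is at most $\epsilon\delta$, so $\Pr\{\mathrm{err}(\hat p)>\epsilon\}\le\delta$ by Markov's inequality. □

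This completes the proof of the main theorem. Two points deserve mention.

- The only outside facts used are the variance of an average and the inequalities of Jensen and Markov.
- The squared and $\epsilon$-insensitive absolute losses are covered. Both are proposed in [11], but both violate the triangle inequality.

The next example justifies the conventions of Section 2.

**Example 6** *The loss $\ell\equiv1$ is symmetric, Lipschitz and satisfies the triangle inequality, yet gives every density error $1$.*

*For boundedness, take $\mathcal X=\{0,1,2,\dots\}$, the single function $f(x)=x$, and $\ell(a,b)=\min\{1,|a-b|\}$. Let $\mathcal P$ consist of the point mass $p_0$ at $0$ and the laws $p_k$, $k\ge1$, with mass $1/k$ at $k$ and the rest at $0$. Then $q(f)\in\{0,1\}$, so $R_m\le1/\sqrt m$. For $\epsilon=\delta=1/3$, a learner that sees $n$ zeros must return $p_0$ with probability at least $2/3$. Under $p_k$ it therefore has error $1$ with probability at least $\frac23(1-1/k)^n$, which exceeds $\delta$ for large $k$.*

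## 4 Sample Size Estimates

Learnability asks only for polynomial dependence on $1/\delta$, but the sample sizes inside the proof in [11] are logarithmic in $1/\delta$. The same sequence $S_k$ gives this too.

Two standard facts are needed. The first is Hoeffding's lemma [3]: if $Y$ lies in an interval of length $c$, then

$$\mathbb Ee^{\lambda Y}\le e^{\lambda\mathbb EY+\lambda^2c^2/8}.\tag{5}$$

Indeed, the second derivative of $\ln\mathbb Ee^{\lambda Y}$ is the variance of $Y$ under a tilted law. It is therefore at most $c^2/4$, and Taylor's theorem gives (5).

The second is that, if $\mathbb Ee^{\lambda Y}\le2e^{\lambda^2v/4}$ for all $\lambda>0$, then

$$\Pr\big\{Y>\sqrt{v\ln(2/\delta)}\big\}\le\delta.\tag{6}$$

This is Markov's inequality for $e^{\lambda Y}$ with $\lambda=2\sqrt{\ln(2/\delta)/v}$.

**Theorem 7** *Let $\ell$, $p$ and $\hat p$ be as in Theorem 5, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

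$$\mathrm{err}(\hat p)\le LR_m+\sqrt{\Big(\frac1{2m}+\frac{2L^2}{n}\Big)\ln\frac2\delta}.$$

**Proof:** Let $V_k=\mathbb E[S_k\mid f_1,\dots,f_k]$, so that $V_0=mLR_m$ and $V_m=mZ$. Fix $f_1,\dots,f_{k-1}$. By (4), the mean of $V_k$ is at most $V_{k-1}$. Changing $f_k$ moves $S_k$ by at most $1$, so $V_k$ lies in an interval of length $1$. Applying (5) conditionally for $k=m,\dots,1$ gives, for $\lambda>0$,

$$\mathbb Ee^{\lambda(Z-LR_m)}=\mathbb Ee^{\lambda(V_m-V_0)/m}\le e^{\lambda^2/(8m)}.\tag{7}$$

By convexity, $e^{\lambda W}\le\frac1m\sum_i e^{\lambda|\hat{\mathbb E}_x[f_i]-p(f_i)|}$. Using $e^{|u|}\le e^u+e^{-u}$ and applying (5) to each data point gives

$$\mathbb E\big[e^{\lambda W}\mid f_1,\dots,f_m\big]\le2e^{\lambda^2/(8n)}.\tag{8}$$

Since $Z$ depends only on the $f_i$, (7) and (8) show that (6) applies to $Y=Z-LR_m+2LW$ with $v=1/(2m)+2L^2/n$. Now use (3). □

The error is therefore at most $\epsilon/4+\epsilon/\sqrt2<\epsilon$, with probability at least $1-\delta$, once

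$$m\ge\max\Big\{Q(4L/\epsilon),\ \frac2{\epsilon^2}\ln\frac2\delta\Big\},\qquad n\ge\frac{8L^2}{\epsilon^2}\ln\frac2\delta.$$

The sizes in [11] are $m=\max\{Q(4/\epsilon),\,72\epsilon^{-2}\ln(4/\delta)\}$ and $n=8L^2\epsilon^{-2}\ln(4m/\delta)$. Here $n$ no longer depends on $m$.

For $L\le1$, Theorem 7 also validates the sizes of [11] as printed. For large $L$ the term $Q(4/\epsilon)$ needs correcting, because equation (8) of [11] omits the factor $L$ that contraction costs. No proof can avoid a dependence of $m$ on $L$.

**Example 8** *Let $L$ be a positive integer and $N=L^2$. Let $\mathcal P$ be the point masses on $\{0,1\}^N$, let $P_{\mathcal F}$ be uniform on the $N$ coordinate functions divided by $L$, and let $\ell(a,b)=\min\{1,L|a-b|\}$. If $T_j$ is the sum of the signs attached to draws of coordinate $j$, then $\mathbb ET_j^2=m/N$ and*

$$R_m=\frac1{mL}\sum_{j=1}^N\mathbb E|T_j|\le\frac1{\sqrt m}.$$

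*So $Q(t)=t^2$ serves for every $L$. However, the point mass that agrees with $p$ on exactly the sampled coordinates is an empirical minimiser, and its error is at least $1-m/L^2$.*

## 5 Support Vector Density Estimation

The argument also yields a data-dependent bound for the kernel estimators of [11]. Let $\kappa$ be a kernel with feature map $\phi$ and $\kappa(x,x)\le C_\kappa^2$. Take $\mathcal P$ to be the probability densities of the form $q(x)=\langle w,\phi(x)\rangle$ with $\|w\|\le B$.

**Theorem 9** *Let $\ell$ be as in Theorem 5, let $p$ be any density, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $q\in\mathcal P$ satisfies*

$$\mathrm{err}(q)\le\widehat{\mathrm{err}}(q)+\frac{2LBC_\kappa}{m}\sqrt{\sum_{i=1}^m\|f_i\|_{L_1}^2}+\sqrt{\Big(\frac{(1+L)^2}{2m}+\frac{L^2}{2n}\Big)\ln\frac2\delta}.$$

**Proof:** None of (2), (4), (7) and (8) used $p\in\mathcal P$. Write

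$$m\hat R_m=\mathbb E_\sigma\sup_q\sum_i\sigma_i\big(2q(f_i)-1\big),$$

and let $M$ be the same expression without the $k$th term. Jensen's inequality in $\sigma_k$ and the bound $|2q(f_k)-1|\le1$ give $M\le m\hat R_m\le M+1$, where $M$ does not depend on $f_k$.

The proof of (7) therefore applies to $V_k-mL\,\mathbb E[\hat R_m\mid f_1,\dots,f_k]$, with intervals of length $1+L$, and gives

$$\mathbb Ee^{\lambda(Z-L\hat R_m)}\le e^{\lambda^2(1+L)^2/(8m)}.$$

By (8) and (6), with probability at least $1-\delta$ the quantity $Z-L\hat R_m+LW$ is at most the last term in the statement.

In view of (2), it remains to bound $\hat R_m$, and we may assume that each $\|f_i\|_{L_1}$ is finite. We have $q(f_i)=\langle w,u_i\rangle$, where $u_i=\int f_i(x)\phi(x)\,dx$ has norm at most $C_\kappa\|f_i\|_{L_1}$. The usual calculation [2, 11] finishes the proof:

$$\hat R_m\le\frac{2B}m\,\mathbb E_\sigma\Big\|\sum_i\sigma_iu_i\Big\|\le\frac{2B}m\sqrt{\sum_i\|u_i\|^2}.\qquad\square$$

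For $L\le1$ this implies the bound of Theorem 15 of [11] for these densities.

## 6 Conclusions

Learnability over a touchstone class follows from a variance bound and one inequality applied once to each sampled function. The proof needs neither symmetry nor the triangle inequality for the loss. Adding Hoeffding's lemma gives logarithmic dependence on the confidence, with a number of data points that does not depend on the density class.

Lemma 4 uses nothing specific to densities, so it shortens the Rademacher analysis of other Lipschitz losses in the same way.
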